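# Exact Analysis of Distributed Optimization Algorithms over Jointly-Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed optimization over time-varying networks that are guaranteed to mix only over windows of $B$ iterations. Van Scoy and Lessard gave linear matrix inequalities that are sufficient for an algorithm to converge at a prescribed linear rate in this setting. We give a convex condition that is *necessary and sufficient*. The network enters through one constant multiplier, whose size does not depend on $B$. We also show that semidefinite programs compute the worst-case rate to an explicit relative accuracy that does not depend on the condition ratio, the stepsizes, or the number of agents.

## 1 Introduction

Networks of sensors, robots, and processors often need to agree on a decision that depends on data held by all of their members. A standard model gives agent $i\in\{1,\dots,n\}$ a function $f_i:\mathbb R^d\to\mathbb R$ and asks the group to solve
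$$\operatorname*{minimize}_{y\in\mathbb R^d}\ \sum_{i=1}^n f_i(y)\tag{1}$$
using local gradients and messages between neighbors. Our interest is in networks that may be disconnected at any single iteration.

Linear convergence over such networks was proved for DIGing in [3]. Building on the robust control approach of [2, 4], Van Scoy and Lessard [1] treated a whole class of algorithms at once. Their main theorem states that feasibility of two linear matrix inequalities (LMIs) implies convergence with rate $\rho$. It has no converse, so infeasibility says nothing about the algorithm.

The tightness results that we know of concern other settings. The work [2] gives numerical evidence of tightness when every network is connected. Performance estimation [5] uses agent symmetry to bound the error after a fixed number of iterations. The recent work [6] finds the optimally tuned rates of two gradient tracking methods on fixed undirected graphs.

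In this work, we determine the worst-case rate under the function and network assumptions of [1], for every window length $B\ge2$. We make three contributions.

- **Exactness.** Our condition is sufficient for every algorithm considered in [1]. Under a mild implementability assumption, it holds if and only if $\rho$ exceeds the worst-case rate.
- **Computability.** A sequence of semidefinite programs attains relative error $O(1/N)$ at level $N$. The first program is never worse than [1], and it is exact when each window averages perfectly. For algorithms that transmit one variable, we also give an exact test of fixed size.
- **Strict improvement.** We exhibit an algorithm that converges linearly on all admissible problems, although the LMIs of [1] are infeasible for every $\rho<1$.

Section 2 describes the model, Section 3 presents the analysis, and Section 4 contains the example. All proofs are in the Appendix.

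**Notation.** Let $\Pi=\frac1n\mathbf 1\mathbf 1^{\mathsf T}$, and let $\mathbb S^p$ be the set of real symmetric $p\times p$ matrices. We view a signal as a tuple $a=(a_1,\dots,a_p)$ of vectors in a finite-dimensional Euclidean space $H$. Coefficient matrices combine the entries of a tuple, while operators on $H$ act on each entry. We write
$$\operatorname{Gram}(a)=[\langle a_i,a_j\rangle]_{i,j},\qquad M[a]=\operatorname{tr}\bigl(M\operatorname{Gram}(a)\bigr),\qquad \|a\|^2=I[a].$$
For $H=\mathbb R$, this gives $M[a]=a^{\mathsf T}Ma$. Several arguments are concatenated, and $w_{i:j}=(w_i,\dots,w_j)$. Operators carry the spectral norm.

## 2 Problem setup

We use the functions, networks, and algorithms of [1].

### 2.1 Objective function

**Assumption 1.** Fix $0<m\le L$, and let $y_{\rm opt}$ solve (1). Each $f_i$ is continuously differentiable, and for all $y$,
$$M_0\bigl[y-y_{\rm opt},\ \nabla f_i(y)-\nabla f_i(y_{\rm opt})\bigr]\ge0,\qquad M_0=\begin{bmatrix}-2mL&L+m\\L+m&-2\end{bmatrix}.$$

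This sector bound holds, for example, for $L$-smooth and $m$-strongly convex functions. The condition ratio is $\kappa=L/m$.

### 2.2 Communication network

The weights used at time $k$ form a gossip matrix $W(k)\in\mathbb R^{n\times n}$, whose nonzero entries mark the active links.

**Assumption 2.** Fix $B\ge2$ and $\sigma\in[0,1)$. For every $k\ge0$:

1. $W(k)\mathbf 1=W(k)^{\mathsf T}\mathbf 1=\mathbf 1$.
2. $\|W(k)-\Pi\|\le1$.
3. $\|W(k+B-1)\cdots W(k)-\Pi\|\le\sigma^B$.

### 2.3 Algorithm

Agent $i$ stores $s$ vectors $x_i(k)$, evaluates its gradient at $y_i(k)$, and transmits $c$ vectors $z_i(k)$:
$$\begin{gathered}
\begin{bmatrix}x_i(k+1)\\y_i(k)\\z_i(k)\end{bmatrix}=
\begin{bmatrix}A&B_u&B_v\\C_y&D_{yu}&D_{yv}\\C_z&D_{zu}&D_{zv}\end{bmatrix}
\begin{bmatrix}x_i(k)\\u_i(k)\\v_i(k)\end{bmatrix},\\
u_i(k)=\nabla f_i(y_i(k)),\quad v_i(k)=\sum_jW_{ij}(k)z_j(k),\quad \sum_j\bigl(F_xx_j(k)+F_uu_j(k)\bigr)=0.
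\end{gathered}\tag{2}$$
For any tuple $\eta=(x,u,v)$, we denote the three outputs of this block matrix by $x^+$, $y$, and $z$.

As in [1], we consider algorithms that have a fixed point $\eta^\star$ with $y_i^\star=y_{\rm opt}$ and with $z_i^\star=v_i^\star$ independent of $i$. The *worst-case rate* is
$$\rho_\star=\sup\ \limsup_{k\to\infty}\|\eta(k)-\eta^\star\|^{1/k}.$$
The supremum is over all $n$ and $d$, all functions and networks satisfying Assumptions 1–2, all such fixed points, and all trajectories of (2).

For the converse results, we require that the algorithm can be run.

**Assumption 3.**

1. **No loops through the network:** The gradient channel and the $c$ communication channels can be ordered so that $\left[\begin{smallmatrix}D_{yu}&D_{yv}\\D_{zu}&D_{zv}\end{smallmatrix}\right]$ is lower triangular. The diagonal of $D_{zv}$ is zero, and $tD_{yu}\ne1$ for all $t\in[m,L]$.
2. **Invariance:** $F_u=0$, and $F_xx^+=0$ whenever $F_xx=0$ and $v=z$.

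**Remark.** Assumption 3 holds for DIGing as written in [1]. It also permits proximal steps and several consecutive messages per iteration. It implies $\|\eta-\eta^\star\|\le\text{const}\cdot\|x-x^\star\|$, so $\rho_\star$ is also the worst-case rate of the state.

## 3 An exact analysis

We first explain where the multiplier comes from. We then state the main result and show how to evaluate it.

### 3.1 Motivation

Let $\mathcal T$ be the set of real square matrices $T$, of any size, with
$$\|T\|\le1,\qquad\|T^B\|\le\sigma^B.$$
Define the closed convex cone
$$\mathcal M=\bigl\{M\in\mathbb S^{2c}:\ M[z,Tz]\ge0\text{ for all }T\in\mathcal T\text{ and all }c\text{-tuples }z\bigr\}.$$

Split each error signal into its consensus part $\bar a=\Pi(a-a^\star)$ and its disagreement part $\hat a=(I-\Pi)(a-a^\star)$. With $\hat W(k)=W(k)-\Pi$, the block shift
$$\mathbf T(h_0,\dots,h_K)=\bigl(0,\hat W(0)h_0,\dots,\hat W(K-1)h_{K-1}\bigr)\tag{3}$$
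belongs to $\mathcal T$. Apply it to $(\rho^{-k}\hat z(k))_{k=0}^K$ and set $\hat v(-1)=0$. For every $M\in\mathcal M$, we obtain
$$\sum_{k=0}^K\rho^{-2k}\,M\bigl[\hat z(k),\ \rho\,\hat v(k-1)\bigr]\ge0.\tag{4}$$

This constraint pairs the current message with the *previous* gossip output, and no longer memory is needed. The reason is that for any $T\in\mathcal T$ and any orthogonal $O$, the sequence $O^{k+1}TO^{-k}$ obeys all of the overlapping window constraints. We will choose $O$ to match the dynamics of the algorithm and $T$ to match the constraints (4).

**Remark.** Lossless S-procedures for integral quadratic constraints go back to [7]. Building a trajectory from a dual solution and an orthogonal matrix is an idea from [8], and [9] obtains exactness by raising the dimension. Inequalities such as those defining $\mathcal M$ belong to Agler's hereditary calculus [10]; see [11, 12] for contractions with constrained powers.

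### 3.2 Main result

**Lyapunov function.** We use $P[\bar x(k)]+Q[\hat x(k),\hat v(k-1)]$, with $P\in\mathbb S^s$ and $Q\in\mathbb S^{s+c}$. The matrix $Q$ may be indefinite. Writing $Q_{11}$ for its leading $s\times s$ block and $\lambda$ for a scalar multiplier, we require
$$P\succeq0,\qquad Q_{11}\succeq0,\qquad\lambda\ge0.\tag{5a}$$

**Consensus LMI.** For all nonzero $\eta\in\mathbb R^{s+1+c}$ with $v=z$ and $F_xx+F_uu=0$,
$$P[x^+]-\rho^2P[x]+\lambda M_0[y,u]<0.\tag{5b}$$

**Disagreement LMI.** For all nonzero $(\eta,w)\in\mathbb R^{s+1+2c}$,
$$Q[x^+,v]-\rho^2Q[x,w]+\lambda M_0[y,u]+M[z,\rho w]<0.\tag{5c}$$

The sizes of these LMIs do not depend on $n$, $d$, or $B$.

**Theorem 1 (Main result).** Consider algorithm (2) under Assumptions 1–2, and let $\rho>0$.

(a) If (5) is feasible with $M\in\mathcal M$, then every trajectory satisfies
$$\|\eta(k)-\eta^\star\|\le\gamma\,\rho^k\,\|x(0)-x^\star\|\qquad\text{for all }k\ge0,$$
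where $\gamma$ does not depend on $n$, $d$, the functions, or the network.

(b) Under Assumption 3, (5) is feasible with $M\in\mathcal M$ **if and only if** $\rho>\rho_\star$.

**Remark.** Exactness is relative to Assumptions 1–2. Our worst-case problems have finite but possibly large $n$ and $d$. They may use negative weights and nonconvex functions, as those assumptions allow.

### 3.3 Computing the rate

For $N\ge B$, let $\mathcal M_N$ be the set of $M\in\mathbb S^{2c}$ for which there exist $S\succeq0$ and $R\succeq0$ such that
$$S[w_{0:N-1}]-S[w_{1:N}]+\sigma^{2B}R[w_{0:N-B}]-R[w_{B:N}]-M[w_0,w_1]\le0\tag{6}$$
for all $w_0,\dots,w_N\in\mathbb R^c$. This is an LMI of size $(N+1)c$. Substituting $w_j=T^jz$ shows that $\mathcal M_N\subseteq\mathcal M$.

Let $\rho_N$ be the infimum of the rates $\rho$ for which (5)–(6) are feasible. Set $q=1$ if $D_{zv}=0$ and $D_{zu}D_{yv}=0$, which corresponds to one communication round per iteration. Otherwise set $q=c$.

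**Theorem 2.** Suppose that Assumption 3 holds. If $\sigma>0$, then for all $N\ge B$,
$$\rho_\star\le\rho_N\le\left(1+\frac{\pi(B-1)}{(N+1)\,\sigma^B}\right)^{q/B}\rho_\star.$$
If $\sigma=0$, then $\rho_B=\rho_\star$. In both cases, $\rho_B$ is at most any rate certified by [1, Theorem 1].

For DIGing we have $q=1$. The relative error is therefore at most $\pi/(N\sigma^B)$, for every stepsize and condition ratio.

When $c=1$, as for EXTRA, NIDS, and SVL [2], no limit in $N$ is needed. For a polynomial $a(\zeta)=\sum_{j<B}a_j\zeta^j$ and a scalar $R$, define
$$\Phi_{a,R}[h_{0:B}]=M\Bigl[\sum_{j<B}a_jh_j,\ \sum_{j<B}a_jh_{j+1}\Bigr]-R\bigl(\sigma^{2B}\|h_0\|^2-\|h_B\|^2\bigr).$$

**Theorem 3.** Let $c=1$ and $\sigma>0$. Then $M\in\mathcal M$ if and only if there exist $S\succeq0$, $R\ge0$, and a real polynomial $a$ of degree less than $B$, with $a(0)=1$ and no zeros in the open unit disk, such that
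$$\Phi_{a,R}[h_{0:B}]\ge S[h_{0:B-1}]-S[h_{1:B}]\qquad\text{for all }h_{0:B}\in\mathbb R^{B+1}.\tag{7}$$

Under Assumption 3, conditions (5) and (7) thus form an exact test of fixed size. The test is an LMI once the $B-1$ free coefficients of $a$ are chosen. For $c\ge2$ and $\sigma>0$, we do not know whether $\mathcal M$ has a finite description of this kind.

## 4 Case study: a two-state algorithm

Consider the following member of the SVL template [2], with $\alpha=2/(L+m)$:
$$y(k+1)=W(k)y(k)+e(k)-e(k-1),\qquad e(k)=y(k)-\alpha\nabla f(y(k)).\tag{8}$$
It is initialized with $\sum_iy_i(0)=\sum_ie_i(-1)$. Taking $x(k)=(y(k),e(k-1))$, $z=y$, and $F_x=[\,1\ \ {-1}\,]$ puts it in the form (2), and Assumption 3 holds. Its fixed point is $x_i^\star=(y_{\rm opt},\,y_{\rm opt}-\alpha\nabla f_i(y_{\rm opt}))$.

**Proposition 1.** Let $\sigma=0$ and $\theta=\frac{\kappa-1}{\kappa+1}>0$, and let $J$ be the $B\times B$ nilpotent Jordan block. The worst-case rate of (8) is the unique positive solution of
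$$\theta\,(1+1/\rho)\,\|(\rho I-J)^{-1}\|=1.\tag{9}$$
In particular, $\rho_\star<1$ if and only if $\theta<\sin\frac{\pi}{4B+2}$. For $B=3$ and $\kappa=11/7$, we have $\rho_3=\rho_\star<1$, while the LMIs of [1] are infeasible for every $\rho<1$.

The earlier test can therefore miss linear convergence altogether, in a case where our smallest program finds the exact rate.

## Appendix

We use three elementary facts throughout.

- A quadratic inequality for real vectors extends to tuples by summing over orthonormal coordinates.
- If $\operatorname{Gram}(a')\preceq\operatorname{Gram}(a)$, then $a_i\mapsto a_i'$ defines a contraction on the span of the $a_i$.
- If two tuples in the same space have equal Gram matrices, then an orthogonal map carries one to the other.

Put $b=(L+m)/2$ and $g=(L-m)/2$. Then $M_0[y,u]\ge0$ is equivalent to $\|u-by\|\le g\|y\|$. Since $0\in\mathcal T$, every $M\in\mathcal M$ satisfies $M[z,0]\ge0$.

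### Proof of Theorem 1(a)

First, $bD_{yu}\neq1$. Otherwise $(x,u,v,w)=(0,1,0,0)$ would satisfy $u=by$ and make the left side of (5c) nonnegative.

Choose $\varepsilon>0$ such that the left sides of (5b) and (5c) are at most $-\varepsilon\|\eta\|^2$ on their domains. Along a trajectory, let $w(k)=\hat v(k-1)$ with $w(0)=0$, and let $V(k)=P[\bar x(k)]+Q[\hat x(k),w(k)]$.

The tuple $\bar\eta(k)$ satisfies the constraints in (5b). Add (5b) at $\bar\eta(k)$ to (5c) at $(\hat\eta(k),w(k))$. The two sector terms have a nonnegative sum by Assumption 1, so
$$V(k+1)-\rho^2V(k)+M[\hat z(k),\rho w(k)]\le-\varepsilon\|\eta(k)-\eta^\star\|^2.\tag{10}$$

Fix $K\ge1$. Since $bD_{yu}\ne1$, there is a tuple $\eta^\circ=(\hat x(K),u^\circ,0)$ with $u^\circ=by^\circ$. Applying (5c) to $(\eta^\circ,w(K))$ and using (5a) gives
$$\rho^2V(K)\ge M[z^\circ,\rho w(K)].$$
Multiply (10) by $\rho^{-2k}$ and sum over $k<K$ to obtain
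$$\varepsilon\sum_{k<K}\rho^{-2k}\|\eta(k)-\eta^\star\|^2\le\rho^2V(0)-\Bigl(\sum_{k<K}\rho^{-2k}M[\hat z(k),\rho w(k)]+\rho^{-2K}M[z^\circ,\rho w(K)]\Bigr).$$
The derivation of (4) places no restriction on $\hat z(K)$, so the term in parentheses is nonnegative. The claim follows with $\gamma^2=\rho^2\max\{\|P\|,\|Q_{11}\|\}/\varepsilon$. ∎

### Constructing worst-case problems

Consider a space $H=\bar H\oplus\hat H$, an orthogonal map $O=\bar O\oplus\hat O$, and a nonzero tuple $\eta=\bar\eta\oplus\hat\eta$ such that
$$x^+=rOx,\qquad F_x\bar x=0,\qquad\bar v=\bar z,\qquad\|u-by\|\le g\|y\|.\tag{11}$$

**Lemma 1.** Suppose that $F_u=0$, that (11) holds with $0<r\ne1$, and that $\hat v=\hat OT\hat z$ for some $T\in\mathcal T$. Then $\rho_\star\ge r$.

**Proof.** *The network.* Identify $\hat H$ with $\mathbb R^p$, where we may assume $p\ge1$. Let $E_1,\dots,E_n$ be all of the signed $p\times p$ permutation matrices. Over this list, the $p^2$ entries have mean zero and variance $1/p$, and they are uncorrelated.

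Let the $i$th row of $Z\in\mathbb R^{n\times p^2}$ be the concatenation of the rows of $\sqrt{p/n}\,E_i$. Then $Z^{\mathsf T}Z=I$ and $Z^{\mathsf T}\mathbf 1=0$. Define
$$T(k)=\hat O^{k+1}T\hat O^{-k},\qquad W(k)=\Pi+Z\bigl(I\otimes T(k)\bigr)Z^{\mathsf T}.$$
Since $T(k+B-1)\cdots T(k)=\hat O^{k+B}T^B\hat O^{-k}$, Assumption 2 holds. Moreover, the identity $W(k)Z=Z(I\otimes T(k))$ says that
$$\sum_jW_{ij}(k)E_j=E_iT(k).$$

*The trajectory.* Identify $H$ with $\mathbb R^d$ and set
$$\eta_i(k)=r^k\bigl(\bar O^k\bar\eta\ \oplus\ E_i\hat O^k\hat\eta\bigr).$$
The state update in (2) follows from $x^+=rOx$, and the gossip equation follows from the preceding identity. The invariant follows from $F_x\bar x=0$ and $\sum_iE_i=0$.

*The functions.* Fix $i$, and write $y_k=y_i(k)$ and $e_k=u_i(k)-by_k$. Then $\|y_k\|=r^k\|y\|$ and $\|e_k\|\le g\|y_k\|$. If $y=0$, take $f_i(\xi)=\frac b2\|\xi\|^2$.

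Otherwise, since $r\neq1$, there is $\beta\in(0,\frac12]$ such that the balls with centers $y_k$ and radii $\beta\|y_k\|$ are disjoint. They can accumulate only at the origin. Define
$$f_i(\xi)=\frac b2\|\xi\|^2+\sum_{k\ge0}\langle e_k,\xi-y_k\rangle\,\max\{1-t_k,0\}^2,\qquad t_k=\frac{\|\xi-y_k\|}{\beta\|y_k\|}.$$
On the $k$th ball, the gradient of the $k$th summand is a symmetric matrix applied to $e_k$. The eigenvalues of this matrix are $(1-t_k)^2$ and $(1-t_k)(1-3t_k)$, and both have modulus at most $1-t_k/2$. Also $\|\xi\|\ge(1-t_k/2)\|y_k\|$ on that ball.

Hence $\|\nabla f_i(\xi)-b\xi\|\le g\|\xi\|$ everywhere, and $f_i$ is continuously differentiable, including at the origin. Assumption 1 holds with $y_{\rm opt}=0$, and $\nabla f_i(y_k)=u_i(k)$.

We have built a trajectory with fixed point $0$ and $\|\eta(k)\|=r^k\|\eta(0)\|>0$. ∎

### Proof of Theorem 2

Theorem 1(a) gives $\rho_\star\le\rho_N$. For $\sigma>0$, define $\tau\in(0,1)$ by
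$$\tau^B\Bigl(\sigma^B+\frac{\pi(B-1)}{N+1}\Bigr)=\sigma^B.$$
For $\sigma=0$, take $\tau=1$ and $N=B$. Steps 1–4 show that (5)–(6) are feasible whenever $\tau^q\rho>\rho_\star$.

**Step 1: for $\rho>\rho_\star$, the signs of $P$ and $Q_{11}$ may be ignored.** Let $A_d$ be the map $x\mapsto x^+$ obtained from $u=by$ and $v=0$. Let $A_c$ be the map on $\ker F_x$ obtained from $u=by$ and $v=z$. Both are well defined by Assumption 3. They govern the difference and the average of two agents with $W(k)=\Pi$ and $f_i(y)=by^2/2$. Their spectral radii are therefore at most $\rho_\star$.

Suppose that (5b), (5c), and (6) hold with $\lambda\ge0$. Setting $v=w=0$ and $u=by$ in (5c) gives $Q_{11}[A_dx]\le\rho^2Q_{11}[x]$. Thus
$$Q_{11}[x]\ge Q_{11}[\rho^{-k}A_d^kx]\to0.$$
In the same way, $P\succeq0$ on $\ker F_x$. Only this restriction of $P$ enters (5b), so we may replace $P$ by its compression to $\ker F_x$. Then (5a) holds.

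**Step 2: separation.** Suppose that (5)–(6) are infeasible. By Step 1, the three forms in (5b), (5c), and (6) are never all negative definite, as $P,Q,M$ range freely and $\lambda,S,R$ range over their cones.

By the separating hyperplane theorem, there are three positive semidefinite matrices, not all zero, whose pairings with these forms always have a nonnegative sum. Write them as the Gram matrices of tuples $\bar\eta$, $(\hat\eta,w)$, and $w_{0:N}$, where $\bar v=\bar z$ and $F_x\bar x=0$.

The coefficients of $P$, $Q$, and $M$ must vanish, so
$$\begin{gathered}\operatorname{Gram}(\bar x^+)=\rho^2\operatorname{Gram}(\bar x),\qquad\operatorname{Gram}(\hat x^+,\hat v)=\rho^2\operatorname{Gram}(\hat x,w),\\ \operatorname{Gram}(\hat z,\rho w)=\operatorname{Gram}(w_0,w_1).\end{gathered}$$
The coefficients of $\lambda$, $S$, and $R$ give $M_0[\bar y,\bar u]+M_0[\hat y,\hat u]\ge0$ and
$$\operatorname{Gram}(w_{1:N})\preceq\operatorname{Gram}(w_{0:N-1}),\qquad\operatorname{Gram}(w_{B:N})\preceq\sigma^{2B}\operatorname{Gram}(w_{0:N-B}).\tag{12}$$

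If $\eta=\bar\eta\oplus\hat\eta$ were zero, then $w$ and all of the $w_j$ would vanish as well. Hence $\eta\ne0$.

By the third Gram identity, we may place $(\hat\eta,w)$ and $w_{0:N}$ in one space $\hat H$ with $(w_0,w_1)=(\hat z,\rho w)$. The first two identities then give orthogonal maps $\bar O$ and $\hat O$ such that
$$\text{(11) holds with }r=\rho,\qquad\hat z=w_0,\qquad\hat v=\hat Ow_1.\tag{13}$$

**Step 3: rounding.** After enlarging $\hat H$, we construct $T'$ with $T'w_0=w_1$ and $\tau T'\in\mathcal T$.

Let $H_j$ be the span of the entries of $w_{0:j}$, and let $P_j$ be the orthogonal projection onto it. By (12), the map $T_0:w_j\mapsto w_{j+1}$ is a contraction on $H_{N-1}$. It sends $H_j$ into $H_{j+1}$, and $T_0^B$ has norm at most $\sigma^B$ on $H_{N-B}$.

If $\sigma=0$ and $N=B$, then $w_B=0$. In this case $T'=T_0P_{B-1}$ satisfies $(T')^B=0$, as required.

If $\sigma>0$, define on $\mathbb R^{N+1}\otimes\hat H$ the contraction
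$$T_1(h_0,\dots,h_N)=(0,\ T_0P_0h_0,\ \dots,\ T_0P_{N-1}h_{N-1}).$$
For $j\le N-B$, the map $T_1^B$ sends $h_j$ to $T_0^BP_jh_j$ in position $j+B$. It annihilates the other positions. Thus $T_1\in\mathcal T$.

Let $\phi\in\mathbb R^{N+1}$ be the unit vector with $\phi_j\propto\sin\frac{\pi(j+1)}{N+1}$ for $0\le j\le N$. Since $\phi_N=0$, the shift $\phi'=(0,\phi_0,\dots,\phi_{N-1})$ is also a unit vector, and $\langle\phi,\phi'\rangle=\cos\frac\pi{N+1}$. The planar rotation $U$ taking $\phi'$ to $\phi$ therefore satisfies $\|U-I\|\le\frac{\pi}{N+1}$.

Set $T'=(U\otimes I)T_1$. This is a contraction, and $T'(\phi\otimes w_0)=\phi\otimes w_1$. Replacing the $B-1$ inner factors $U\otimes I$ in $(T')^B$ by the identity, one at a time, gives
$$\|(T')^B\|\le\sigma^B+\frac{\pi(B-1)}{N+1}.$$
Hence $\tau T'\in\mathcal T$. Identify $\hat H$ with $\phi\otimes\hat H$, and extend $\hat O$ by the identity. Then (13) is preserved, and $\hat v=\hat OT'\hat z$.

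**Step 4: restoring the window constraint.** Choose an operator $\Delta$ on $H$ with $u=\Delta y$ and $\|\Delta-bI\|\le g$, and complexify $H$. Given $t\in\mathbb C$ and a state $x$ with $F_x\bar x=0$, solve
$$u=\Delta y,\qquad\bar v=\bar z,\qquad\hat v=t\,\hat OT'\hat z,$$
and put $\mathcal A(t,\Delta)x=O^{-1}x^+$.

Assumption 3 gives $|1-bD_{yu}|>g|D_{yu}|$, so $I-D_{yu}\Delta$ is invertible. The equations can thus be solved uniquely, one channel at a time. It follows that $\mathcal A(t,\Delta)$ is a polynomial in $t$ of degree at most $q$. It maps $\{x:F_x\bar x=0\}$ into itself, by the invariance in Assumption 3.

By uniqueness, the tuple in (13) has $x\ne0$. So $\rho$ is an eigenvalue of $\mathcal A(1,\Delta)$.

The logarithm of the spectral radius of an analytic matrix function is subharmonic [13]. Apply the maximum principle to the polynomial $\zeta^q\mathcal A(1/\zeta,\Delta)$ on $|\zeta|\le1/\tau$. This yields $t$ with $|t|=\tau$ for which $\mathcal A(t,\Delta)$ has spectral radius
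$$r\ge\tau^q\rho>\rho_\star.$$

If $r=1$, move $(t,\Delta)$ along the segment to $(0,bI)$. At that endpoint, the operator is $(A_c\otimes\bar O^{-1})\oplus(A_d\otimes\hat O^{-1})$, whose spectral radius is at most $\rho_\star$. By continuity, we may therefore assume $\rho_\star<r\ne1$, with $|t|\le\tau$ and $\|\Delta-bI\|\le g$.

Take an eigenvector with eigenvalue $r\omega$, where $|\omega|=1$, and regard the complex spaces as real Euclidean spaces. Lemma 1 applies with the orthogonal map $\omega O$ and with $T=\bar\omega tT'\in\mathcal T$. It gives $\rho_\star\ge r$, a contradiction. This proves the bounds on $\rho_N$.

**Step 5: comparison with [1].** The LMIs of [1] at rate $\rho_0$ involve $B$ steps of the algorithm and a virtual signal with $w(0)=z(0)$ and $w(1)=v(0)$. The consensus part of this signal is constant. The sum of the two LMIs states that $V(\xi_+)-\rho_0^2V(\xi)$ plus multiplier terms is nonpositive. Here $V$ is positive definite, the window $\xi$ contains $\eta(0)$, and $\xi_+$ is its time shift.

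The multiplier terms are nonnegative whenever the sector inequality holds at each step and, for $0\le\ell<B$,
$$\operatorname{Gram}(\hat v(\ell),\hat w(\ell+1))\preceq\operatorname{Gram}(\hat z(\ell),\hat w(\ell)),\qquad\operatorname{Gram}(\hat w(B))\preceq\sigma^{2B}\operatorname{Gram}(\hat w(0)).$$

Suppose that $\eta\neq0$ satisfies (13), and that for $0\le\ell<B$,
$$\operatorname{Gram}(w_1,w_{\ell+1})\preceq\operatorname{Gram}(w_0,w_\ell),\qquad\operatorname{Gram}(w_B)\preceq\sigma^{2B}\operatorname{Gram}(w_0).\tag{14}$$
Then $\eta(\ell)=\rho^\ell O^\ell\eta$ and $w(\ell)=\bar z\oplus\hat O^\ell w_\ell$ meet all of these requirements, and $V(\xi_+)=\rho^2V(\xi)>0$. The LMIs of [1] are therefore infeasible for every $\rho_0<\rho$.

Now suppose that they are feasible at $\rho_0$, so that $\rho_\star\le\rho_0$ by [1, Theorem 1]. If (5)–(6) with $N=B$ were infeasible at some $\rho>\rho_0$, then Steps 1–2 would give (12) and (13), and hence (14). This is a contradiction, so $\rho_B\le\rho_0$. ∎

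### Proof of Theorem 1(b)

If $\rho>\rho_\star$, then $\tau^q\rho>\rho_\star$ for a suitable $N$. Steps 1–4 give a solution with $M\in\mathcal M_N\subseteq\mathcal M$.

Conversely, (5b) and (5c) are strict, so a solution remains feasible at a slightly smaller rate. Part (a) then gives $\rho_\star<\rho$. ∎

### Proof of Theorem 3

Put $\delta=\sigma^B$, and let $\mathcal O$ be the set of $M$ with a certificate as in the theorem. Every $T\in\mathcal T$ has spectral radius at most $\sigma$, so $a(T)$ is invertible. Substituting $h_j=T^ja(T)^{-1}z$ into (7) shows that $\mathcal O\subseteq\mathcal M$. We now prove the reverse inclusion.

**Step 1: a cone of forms.** Let $\mathcal C$ consist of the forms
$$\Phi[h_{0:B}]=K[h_{0:B}]+S[h_{0:B-1}]-S[h_{1:B}],\qquad K,S\succeq0.\tag{15}$$
Pairing $\Phi$ with $\operatorname{diag}(2^{-j})$ bounds $K$ and $S$, so $\mathcal C$ is closed. Its dual cone $\mathcal C^*$ consists of the matrices $\operatorname{Gram}(h_{0:B})$ for which $h_j\mapsto h_{j+1}$ is a contraction.

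Write $\Phi(\omega,\zeta)=\sum_{i,j}\Phi_{ij}\bar\omega^i\zeta^j$. Then
$$\Phi\in\mathcal C\iff\frac{\Phi(\omega,\zeta)}{1-\bar\omega\zeta}\text{ is a positive semidefinite kernel on the open unit disk.}\tag{16}$$
The forward direction follows from (15). Conversely, positivity of the matrix of Taylor coefficients means that $\sum_{k\ge0}\Phi[h_{k:k+B}]\ge0$ for all finitely supported sequences. Let $S[h_{0:B-1}]$ be the infimum of this sum over $h_B,h_{B+1},\dots$. This is a nonnegative quadratic form with $S[h_{0:B-1}]\le\Phi[h_{0:B}]+S[h_{1:B}]$, which proves (16).

The admissible polynomials $a$ form a compact set, and (7) implies $R\delta^2\le M_{11}$. Hence $\mathcal O$ is closed.

**Step 2: reflecting zeros.** We claim that $M\in\mathcal O$ whenever $\Phi_{a,R}\in\mathcal C$ for some $R>0$ and some real $a$ of degree less than $B$ with no zeros in $|\zeta|\le\sigma$. Let
$$\mathcal K_a(\omega,\zeta)=\frac{\overline{a(\omega)}\,M(\omega,\zeta)\,a(\zeta)-R(\delta^2-\bar\omega^B\zeta^B)}{1-\bar\omega\zeta}.$$
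Suppose that $a(\nu)=0$ with $\sigma<|\nu|<1$. Put $\beta(\zeta)=\frac{\zeta-\nu}{1-\bar\nu\zeta}$ and $\psi(\zeta)=\frac{\zeta^B-\nu^B}{1-\bar\nu\zeta}$. Direct expansion gives
$$\overline{\beta(\omega)}\,\mathcal K_{a/\beta}(\omega,\zeta)\,\beta(\zeta)=\mathcal K_a(\omega,\zeta)-\frac{\mathcal K_a(\omega,\nu)\mathcal K_a(\nu,\zeta)}{\mathcal K_a(\nu,\nu)}+\frac{R\delta^2(1-|\nu|^2)}{|\nu|^{2B}-\delta^2}\,\overline{\psi(\omega)}\psi(\zeta).$$
The right side is a Schur complement of a positive kernel plus a positive kernel. Hence $\mathcal K_{a/\beta}$ is positive.

Reflecting every zero in the open disk in this way produces a real polynomial of the same degree. Rescaling it and $R$ so that $a(0)=1$ proves the claim.

**Step 3: a boundary point.** Suppose that $M'\in\mathcal M\setminus\mathcal O$. The set $\mathcal O$ is closed and contains all positive semidefinite matrices. So there is a least $t>0$ with $M=M'+tI\in\mathcal O$. Then
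$$M[z,Tz]>0\qquad\text{for all }T\in\mathcal T\text{ and }z\ne0.\tag{17}$$
Taking $T$ to be the $2\times2$ nilpotent Jordan block gives $\operatorname{tr}M>0$. By Step 2 and the minimality of $t$,
$$\Phi_{a',R'}\notin\operatorname{int}\mathcal C\quad\text{whenever }R'>0\text{ and }a'\text{ has no zeros in }|\zeta|\le\sigma.\tag{18}$$

Let $(a,R)$ certify $M$. We show that $R>0$. If $R=0$, divide the kernel by $\overline{a(\omega)}a(\zeta)$ and apply (16) with $B$ replaced by $1$. This gives $M=K+S\operatorname{diag}(1,-1)$ with $K\succeq0$ and a scalar $S\ge0$. Here $K\ne0$ because $\operatorname{tr}M>0$.

Separate the ray $\{\Phi_{1,R'}:R'>0\}$ from $\operatorname{int}\mathcal C$. We obtain a nonzero $\operatorname{Gram}(h_{0:B})\in\mathcal C^*$ with $M[h_0,h_1]\le0$ and $\|h_B\|\le\delta\|h_0\|$. Then $h_0\ne0$ and $K[h_0,h_1]=0$, so $h_1=\nu h_0$ for a real $\nu$. Consequently $h_B=\nu^Bh_0$ and $|\nu|\le\sigma$. This contradicts (17) with $T=\nu$.

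**Step 4: optimality conditions.** Consider the affine space through $\Phi=\Phi_{a,R}$ spanned by its derivatives in $a_0,\dots,a_{B-1}$. If it met $\operatorname{int}\mathcal C$, a small change of $a$ would violate (18). Separation therefore gives a nonzero $\operatorname{Gram}(h_{0:B})\in\mathcal C^*$ that annihilates $\Phi$ and these derivatives.

Decompose $\Phi$ as in (15). Then
$$K[h_{0:B}]=0,\qquad S[h_{0:B-1}]=S[h_{1:B}].\tag{19}$$
We have $K\ne0$. Otherwise, evaluating (15) at $(1,\zeta,\dots,\zeta^B)$ for $\zeta=\pm1$ would give $a(\zeta)^2M[1,\zeta]=-R(1-\delta^2)<0$, contradicting $\operatorname{tr}M>0$.

So $h_0,\dots,h_B$ are linearly dependent. The contraction $T:h_j\mapsto h_{j+1}$ therefore maps $H=\operatorname{span}\{h_0,\dots,h_{B-1}\}$ into itself, and $\dim H\le B$. Put
$$Y=T^{\mathsf T},\qquad z=a(T)h_0,\qquad(p_1,p_2)=M\,(z,Tz).$$
The derivative conditions read $\langle p_1,h_j\rangle+\langle p_2,Th_j\rangle=0$ for $j<B$. Hence
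$$p_1=-Yp_2,\qquad M[z,Tz]=0.\tag{20}$$

Let $f(\zeta)=\sum_{i,j<B}\zeta^iS_{ij}h_j$. By (19), $YTf=f$. Multiply the matrix identity (15) by $(1,\zeta,\dots,\zeta^B)$ on the left and by $h_{0:B}$ on the right:
$$a(\zeta)(p_1+\zeta p_2)-R(\delta^2h_0-\zeta^Bh_B)=(I-\zeta T)f(\zeta).$$
Using (20) and $f=YTf$, this becomes
$$(\zeta I-Y)\Bigl(a(\zeta)p_2+R\sum_{j<B}\zeta^{B-1-j}Y^jh_B+Tf(\zeta)\Bigr)=R(\delta^2h_0-Y^Bh_B).$$
Comparing degrees, the polynomial in parentheses and the right side both vanish.

Let $C=(I-TY)^{1/2}$, so that $CTf=0$. With $e=-Cp_2/R$, we conclude that
$$Y^BT^Bh_0=\delta^2h_0,\qquad CY^jh_B=a_{B-1-j}\,e\quad(0\le j<B).\tag{21}$$

**Step 5: $T$ belongs to $\mathcal T$.** By (21), $\delta$ is a singular value of $T^B$. We show that it is the largest one by counting zeros, in the spirit of [14].

An eigenvector of the contraction $T$ with an eigenvalue of modulus one is also an eigenvector of $Y$, and it is fixed by $Y^BT^B$. By (21), it is orthogonal to $h_0$, and hence to every $T^jh_0$. This is impossible, so $T$ has spectral radius less than one. In particular, $a(T)$ is invertible and $z\ne0$.

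It follows that $\xi\mapsto\psi_\xi(\zeta)=C(I-\zeta Y)^{-1}\xi$ is an isometry into the Hardy space of the disk, and it turns $Y$ into the backward shift. The Fourier coefficients of $\|\psi_\xi(\zeta)\|^2$ on the unit circle are $\langle Y^{|j|}\xi,\xi\rangle$.

Let $h'=Y^Bh_B$. By (21), $h_B\neq0$ and $T^Bh'=\delta^2h_B$. Thus $\langle Y^jh',h'\rangle=\delta^2\langle Y^jh_B,h_B\rangle$ for all $j\ge0$, and so
$$\|\psi_{h'}(\zeta)\|=\delta\,\|\psi_{h_B}(\zeta)\|\qquad\text{for }|\zeta|=1.$$

Let $H'$ be the span of the vectors $Y^jh_B$, and let $\chi(\zeta)=\det(I-\zeta Y|_{H'})$. This polynomial has no zeros in the closed disk. Both $\chi\psi_{h_B}$ and $\chi\psi_{h'}$ are polynomials of degree less than $\dim H'\le B$. By (21),
$$\chi\psi_{h_B}=\chi\tilde a\,e+\zeta^B\chi\psi_{h'},\qquad\tilde a(\zeta)=\zeta^{B-1}a(1/\zeta).$$
Comparing the coefficients of degree less than $B$ shows that $\chi\psi_{h_B}=g_0e$ for a scalar polynomial $g_0$. Hence $e\neq0$ and $\chi\psi_{h'}=g_1e$, where
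$$g_0=\chi\tilde a+\zeta^Bg_1,\qquad|g_1|=\delta|g_0|\text{ on the unit circle}.$$

Each zero of $g_0$ on the circle is, with multiplicity, a zero of $g_1$ and of $\tilde a$. Cancel these zeros and apply Rouché's theorem. It shows that $g_0$ and $\tilde a$ have the same number of zeros in the closed disk, namely $B-1$. So $\deg g_0=B-1$, all zeros of $g_0$ lie in the closed disk, and $H'=H$.

The function $\varphi(\zeta)=g_1(1/\zeta)/g_0(1/\zeta)$ is therefore analytic on the closed disk, and it has modulus $\delta$ on the circle. There, $\psi_{h'}(\zeta)=\varphi(1/\zeta)\psi_{h_B}(\zeta)$. Comparing Fourier coefficients gives $Y^Bh_B=\varphi(Y)h_B$. Since $H'=H$, we have $Y^B=\varphi(Y)$.

Von Neumann's inequality now gives $\|Y^B\|\le\max_{|\zeta|=1}|\varphi(\zeta)|=\delta$. Thus $T\in\mathcal T$, and (20) contradicts (17). ∎

### Proof of Proposition 1

Let $G(\rho)=\|(\rho I-J)^{-1}\|$. The entries of this inverse are nonnegative and nonincreasing in $\rho$, and $G(\rho)\ge1/\rho$. So the left side of (9) decreases strictly from $\infty$ to $0$.

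*Upper bound.* For $T\in\mathcal T$, the map $h\mapsto\bigl((I-T^{\mathsf T}T)^{1/2}T^jh\bigr)_{j<B}$ is an isometry that intertwines $T$ with $J\otimes I$. This is the standard model of a nilpotent contraction [11, 12]. Hence $\|(\rho I-T)^{-1}\|\le G(\rho)$.

Let $\|a\|_K^2=\sum_{k\le K}\rho^{-2k}\|a(k)\|^2$. Apply the resolvent bound to the shift (3). In error coordinates, (8) and the identity $\bar y(k+1)=\bar e(k)$ give
$$\|\hat y\|_K\le(1+1/\rho)G(\rho)\|\hat e\|_K+C_0,\qquad\|\bar y\|_K\le\rho^{-1}\|\bar e\|_K+C_0,$$
with $C_0$ independent of $K$. Assumption 1 gives $\|e\|_K\le\theta\|y\|_K$. If $\rho$ exceeds the root of (9), then $\|y\|_K$ is bounded in $K$, so $\rho_\star\le\rho$.

*Lower bound.* Let $\rho>0$, and suppose that $w_0\ne0$ and
$$\|\rho w_0-w_1\|\le\theta(1+1/\rho)\|w_0\|.\tag{22}$$
Take $\bar H=\{0\}$ and $O=-I$, and set
$$y=w_0,\quad v=-w_1,\quad e=-\frac{\rho w_0-w_1}{1+1/\rho},\quad u=\frac{y-e}{\alpha},\quad x=(y,-e/\rho).$$
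Then (13) holds.

If $\rho\ne1$ is below the root of (9), choose $w_0$ to be a right singular vector for the smallest singular value of $\rho I-J$, and put $w_1=Jw_0$. Then (22) holds, and Lemma 1 gives $\rho_\star\ge\rho$. This proves (9).

The smallest singular value of $I-J$ is $2\sin\frac{\pi}{4B+2}$, which gives the stated threshold.

*The gap.* Let $B=3$ and $\kappa=11/7$. Then $\theta=2/9<0.2225<\sin(\pi/14)$, so $\rho_\star<1$. Theorem 2 gives $\rho_3=\rho_\star$.

In $\hat H=\mathbb C\cong\mathbb R^2$, take
$$(w_0,w_1,w_2,w_3)=(1,\nu,\nu^2,0),\qquad\nu=0.71\cdot\frac{12+5\mathrm i}{13}.$$
The first inequality in (14) holds for $\ell=0,1$ because $|\nu|\le1$. It holds for $\ell=2$ because the distance from $1$ to the line $\mathbb R\nu^2$ is $120/169\ge|\nu|$. The second inequality holds because $w_3=0$.

Finally, $|1-\nu|^2<0.194<(4/9)^2$, so (22) holds with $\rho=1$. By Step 5 in the proof of Theorem 2, the LMIs of [1] are infeasible at every rate below one. ∎
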